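# The Forward-Pass Complexity of Sample-Wise Parallel Exploration for Convex Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward-only methods such as SCOPE give every sample in a batch its own perturbed parameters, so that one forward pass returns $B$ measurements. These measurements come from $B$ different functions, which raises the question of how much they are worth. We answer it for averages of $B\le d$ arbitrary convex 1-Lipschitz losses on the unit ball of $\mathbb R^d$, evaluated exactly. Up to logarithmic factors, the randomized minimax number of forward passes needed for error $\epsilon$ is

$$\min\Big\{\frac{d}{B\epsilon^2},\ \frac{d^{3/2}}{B\epsilon},\ d^2\Big\}.$$

The middle rate is new. It scales as $1/\epsilon$ and improves linearly with the batch size, although the losses need be neither smooth nor similar. Our algorithm learns its perturbation distribution from sketches of past gradients and absorbs poorly predicted samples through a sparse correction. The matching lower bound follows by reduction from a recent bound for a single function.

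## 1 Introduction

A conventional zeroth-order method applies one perturbation to the whole batch and learns one number per forward pass. SCOPE (Anonymous, 2027) instead assigns a different perturbation to each sample and decodes the responses jointly. Its experiments show a clear benefit, but its analysis does not determine how many passes this freedom can save.

The difficulty is heterogeneity. If all samples have the same loss, one pass supplies $B$ queries to that loss. Otherwise each loss is measured only once per pass, and its full gradient takes $d$ passes to obtain. For convex Lipschitz losses and $B\le d$, standard methods offer two options. Averaging independent perturbations takes $O(d/(B\epsilon^2))$ passes. A derivative-free cutting-plane method takes $\widetilde O(d^2)$ passes and gains nothing from the batch. We show that both are suboptimal over a polynomial range of accuracies, and we determine the optimal rate.

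Let $T^\star(d,B,\epsilon)$ be the least number of passes in which a randomized algorithm can minimize every average of $B$ convex 1-Lipschitz losses on the unit ball to error $\epsilon$, with probability at least $2/3$. Each pass returns one exact value of each loss. The notation $\widetilde O,\widetilde\Theta$ hides powers of $\log(2dB/\epsilon)$.

**Theorem 1 (Upper Bound).** *For all $d,B\ge1$ and $0<\epsilon\le1$,*

$$T^\star(d,B,\epsilon)=\widetilde O\Big(d+\frac{d\sqrt{d+B}}{B\epsilon}+\frac{d^{1/4}}{\epsilon}\Big).$$

**Theorem 2 (Minimax Complexity).** *There are absolute constants $d_0,\epsilon_0>0$ such that, for $d\ge d_0$, $1\le B\le d$ and $0<\epsilon\le\epsilon_0$,*

$$T^\star(d,B,\epsilon)=\widetilde\Theta\Big(\min\Big\{\frac{d}{B\epsilon^2},\frac{d^{3/2}}{B\epsilon},d^2\Big\}\Big).$$

Table 1: Forward passes for $B\le d$, omitting logarithms.

| Accuracy | Shared perturbations (optimal) | Sample-wise, earlier methods | Sample-wise (optimal) |
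|---|---|---|---|
| $\epsilon\ge 1/\sqrt d$ | $d/\epsilon^2$ | $d/(B\epsilon^2)$ | $d/(B\epsilon^2)$ |
| $1/(B\sqrt d)\le\epsilon\le1/\sqrt d$ | $d^2$ | $\min\{d/(B\epsilon^2),d^2\}$ | $d^{3/2}/(B\epsilon)$ |
| $\epsilon\le1/(B\sqrt d)$ | $d^2$ | $d^2$ | $d^2$ |

For example, at $B=d$ and $\epsilon=1/d$, the cost falls from $\widetilde O(d^2)$ to $\widetilde\Theta(d^{3/2})$.

**Contributions.** **1)** For convex Lipschitz losses and $B\le d$, we determine the worst-case speedup of sample-wise over shared perturbations. Up to logarithms, it is $B$ down to accuracy $1/\sqrt d$, then $B\epsilon\sqrt d$, and it disappears at accuracy $1/(B\sqrt d)$. **2)** We show how to learn the geometry of the sample gradients during optimization, using one measurement per sample per pass. **3)** We construct a regularizer that exploits this geometry using only an $\ell_1$ bound on linearization errors.

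## 2 Related Work

### 2.1 Sample-Wise Exploration

Flipout (Wen et al., 2018) uses per-example perturbations for variance reduction. SCOPE codes them in a shared subspace and treats deviations between sample gradients as decoding noise. Choromanski et al. (2019) adapt the perturbation distribution to past gradient estimates. We study the best rate attainable by any algorithm that uses SCOPE's type of forward pass. The same model describes $B$ clients with different convex losses, each returning one function value per round.

### 2.2 Zeroth-Order Optimization

Two-point methods use $O(d/\epsilon^2)$ evaluations (Duchi et al., 2015; Shamir, 2017). Accelerated smoothing lowers the number of sequential steps to $O(d^{1/4}/\epsilon)$, but its total sampling cost remains quadratic in $1/\epsilon$ (Duchi et al., 2012; Gasnikov et al., 2022). In our model this gives $O(d^{1/4}/\epsilon+d/(B\epsilon^2))$ passes.

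Protasov (1996) minimizes one function with $O(d^2\log(d+1)\log(4/\epsilon))$ exact values. Kerger (2026) proves a nearly matching deterministic lower bound, and Zhang et al. (2026) prove the randomized bound that we use. Dong et al. (2022) exploit sums whose terms depend on few coordinates. Our losses may depend on all coordinates.

Our construction draws on several established ideas:

- anchor gradients as control variates (Johnson & Zhang, 2013);
- accelerated dual averaging (Xiao, 2010) and $\ell_p$ regularization (Nemirovski & Yudin, 1983);
- randomized range finding (Halko et al., 2011) and independent compression of each sample (Azizyan et al., 2015);
- dyadic summaries (Bentley & Saxe, 1980), online row sampling (Cohen et al., 2016), and the log-determinant potential (Hazan et al., 2007).

## 3 Preliminary

**Forward-Pass Model.** Let $\mathbb B$ be the unit ball of $\mathbb R^d$. We minimize $\mathcal L=\frac1B\sum_{i=1}^Bf_i$ over $\mathbb B$.

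**Assumption 1 (Convex Lipschitz Losses).** *Each $f_i:\mathbb B\to\mathbb R$ is convex and 1-Lipschitz.*

In a forward pass, the algorithm chooses $B$ points of $\mathbb B$ and receives the exact value of $f_i$ at the $i$th point. The choices may depend on all earlier passes. Other computation is free.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Set

$$\Lambda=C_0\log(2dB/\epsilon),\qquad \mu=\epsilon/\Lambda^2,$$

where $C_0$ is a sufficiently large absolute constant. The letter $C$ denotes absolute constants independent of $C_0$.

**Directional Responses.** A *probe* chooses a base point $p_i$ and a direction $v_i$ for every sample. It returns $f_i(p_i)$ and $\langle\nabla f_i(p_i),v_i\rangle$. It suffices to count probes.

**Proposition 1 (Finite Differences).** *Consider a procedure that makes a fixed number of probes, whose base points lie in $(1-\mu)\mathbb B$ and have absolutely continuous laws. Suppose that, for each random seed, its queries and output are continuous in the earlier responses. If its error is below $\epsilon$ with probability at least $0.9$ on every instance, then two passes per probe and one additional pass give error at most $\epsilon$ with probability at least $2/3$.*

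**Smoothing and Tangents.** Let $X=(1-2\mu)\mathbb B$, and let $w$ always denote a fresh uniform point of $\mathbb B$. Define

$$F(x)=\sum_i\mathbb E f_i(x+\mu w),\qquad x^*\in\arg\min_XF.$$

The function $F$ is convex and has an $L$-Lipschitz gradient with $L=CB\sqrt d/\mu$ (Duchi et al., 2012). Since $f_i(x)\le\mathbb Ef_i(x+\mu w)\le f_i(x)+\mu$, every $x\in X$ satisfies

$$\mathcal L(x)-\min_{\mathbb B}\mathcal L\le\frac{F(x)-F(x^*)}B+3\mu. \tag{1}$$

Write $\ell_{i,p}(x)=f_i(p)+\langle\nabla f_i(p),x-p\rangle$. The linearization errors at $x^*$ are

$$D_i(p)=f_i(x^*)-\ell_{i,p}(x^*)\in[0,4],\qquad D(y)=F(x^*)-F(y)-\langle\nabla F(y),x^*-y\rangle\ge0.$$

Using $\sum_if_i(x^*)\le F(x^*)$ and $|\langle\nabla f_i,\mu w\rangle|\le\mu$, we obtain

$$\sum_i\mathbb ED_i(y+\mu w)\le D(y)+B\mu. \tag{2}$$

## 4 Methodology

The algorithm runs in epochs. An epoch receives a number $\Delta\in[B\epsilon/2,4B]$ and an *anchor* $p_i^0$ for each sample. Its analysis assumes

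$$\sum_iD_i(p_i^0)\le\Delta, \tag{3}$$

and its task is to halve this bound. It first measures all anchor tangents with $d$ probes. Its parameters are

$$T=\Big\lceil2\Lambda^{18}\Big(\frac{d\sqrt{d+B}}{B\epsilon}+\frac{d^{1/4}}\epsilon\Big)\Big\rceil,\qquad \sqrt\lambda=\frac{T\Delta}{\Lambda^7d},\qquad\beta=\frac d{\sqrt\lambda}.$$

For large $C_0$, direct substitution gives

$$\lambda\ge\Lambda^{22}(d+B),\qquad L/T\le\beta\lambda/4,\qquad(d+B)\Lambda^2T\le e^{\Lambda/4}. \tag{4}$$

Step $t\le T$ has weight $\alpha_t=t/T$, a center $y_t\in X$, and a matrix $H_t$. These matrices increase from $H_1=\lambda I$. A *residual* of sample $i$ at step $t$ is the random affine function

$$\rho_{i,t}=\alpha_t\big(\ell_{i,y_t+\mu w}-\ell_{i,p_i^0}\big),\qquad|\nabla\rho_{i,t}|\le2.$$

With expectations over $w$ only, put

$$V_t=\sum_i\mathbb E\,\nabla\rho_{i,t}\nabla\rho_{i,t}^\top,\qquad q_t=\operatorname{tr}(H_t^{-1}V_t).$$

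The quantity $q_t$ measures the exploration noise. By (2), (3) and $B\mu\le\Delta$, the residuals are collectively small at the optimum:

$$\sum_i\mathbb E|\rho_{i,t}(x^*)|\le\alpha_tD(y_t)+2\Delta. \tag{5}$$

Thus the residuals that create noise also constrain the location of $x^*$. The algorithm uses these constraints to reduce the cost of later noise.

### 4.1 Sample-Wise Geometry Sketches

A *window* is a dyadic interval $W=\{(j-1)2^l+1,\dots,j2^l\}\subseteq\{1,\dots,T\}$. Each step lies in at most $\Lambda$ windows, and each prefix is a disjoint union of at most $\Lambda$ windows. Write $V_W=\sum_{s\in W}V_s$.

**Encoding a Window.** Suppose $W$ ends at step $t$, and let $k=\min\{|W|,\lambda\}$. Each sample independently draws a uniform step of $W$ and a fresh residual at that step. Stack these residuals as

$$\rho(x)=Rx+\rho(0)\in\mathbb R^B,\qquad\text{so that }\ \mathbb ER^\top R=V_W/|W|.$$

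One probe gives $\rho(0)$. Each further probe measures every row $r_i$ of $R$ along one direction.

- If $|W|\ge\lambda$, the window is *long*. Measure $R$ with $d$ probes, and set $\widehat R=R$ and $Q=I_B$.
- Otherwise it is *short*. Let $m=\lceil100k\Lambda\rceil$. Draw a standard Gaussian matrix $\Omega\in\mathbb R^{d\times m}$ and independent vectors $v_{ij}\sim\mathcal N(0,I_d)$. Use $m$ probes with shared directions and $m$ probes with sample-wise directions to compute

$$Y=\sqrt{k/m}\,RH_t^{-1/2}\Omega,\qquad Q=Y(I+Y^\top Y)^{-1/2},\qquad\widehat r_i=\frac1m\sum_{j=1}^m\langle r_i,v_{ij}\rangle v_{ij}.$$

For a short window, $\widehat R$ has rows $\widehat r_i$. The shared directions identify the important combinations of samples, and the sample-wise directions estimate all these combinations at once.

**Decoding a Window.** Let $Q_i$ be the $i$th row of $Q$, viewed as a column vector. The *sketch* is the affine map

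$$\Gamma(x)=\sqrt k\,Q^\top\big(\widehat Rx+\rho(0)\big),\qquad\text{with linear part }G=\sqrt k\,Q^\top\widehat R.$$

Its *dictionary* $U$ has columns $Q_i/\nu_i$, where $\nu_i=\max\{|Q_i|,\sqrt{k/\lambda}\}$. These columns are known and have norm at most one.

**Proposition 2 (One Sketch).** *Condition on the history before a sketch is drawn.*

*(a) There is a decomposition $\Gamma(x^*)=Ua+e$ with*

$$\mathbb E\|a\|_1\le\frac{3k}{|W|\sqrt\lambda}\sum_{s\in W}\big(\alpha_sD(y_s)+2\Delta\big).$$

*For a long window, $e=0$. For a short window, $\mathbb E|e|^2\le\Lambda^{-1}\sum_{s\in W}q_s$.*

*(b) For a short window, $kR^\top R\preceq2G^\top G+CH_t$ with probability at least $1-CBe^{-\Lambda}$.*

Let $J=\lceil32\Lambda\rceil$. For each window $W$ ending at $t$, we draw $J_W=J\lceil|W|/\lambda\rceil$ independent sketches. We obtain $H_{t+1}$ by adding all their matrices $G^\top G$ to $H_t$.

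**Proposition 3 (Total Exploration Noise).** $\ \mathbb E\sum_{t\le T}q_t\le C\Lambda^2d$.

### 4.2 Regularization with a Sparse Correction

Proposition 2 controls $a$ in $\ell_1$, but its mass may sit on a few samples. Penalizing $|\Gamma(x)|^2$ could therefore be expensive at $x^*$. We make the correction $a$ an optimization variable.

An epoch has at most $33\Lambda^2T$ sketches, and hence $N\le e^\Lambda$ dictionary columns. Let $\Gamma_t(x)$ stack $\sqrt\lambda\,x$ and all sketches drawn before step $t$. Its linear part $G_t$ satisfies $G_t^\top G_t=H_t$.

Let $U_t$ be the corresponding block-diagonal matrix of dictionaries. It has zero rows for the block $\sqrt\lambda\,x$ and zero columns for future sketches. With $\kappa=\Lambda/(\Lambda-1)$, define

$$\psi_t(x,a)=\frac\beta2|\Gamma_t(x)-U_ta|^2+\frac\beta{2d}\|a\|_\kappa^2,\qquad(x,a)\in X\times\mathbb R^N.$$

These functions are nonnegative and nondecreasing in $t$.

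At step $t$, draw fresh residuals and independent vectors $n_i\sim\mathcal N(0,I_d)$. One probe gives

$$\widehat g_t=\alpha_t\sum_i\nabla f_i(p_i^0)+\sum_i\langle\nabla\rho_{i,t},H_t^{-1/2}n_i\rangle H_t^{1/2}n_i. \tag{6}$$

Write $\mathbb E_t$ for expectation given the history before this draw. The noise $\xi_t=\widehat g_t-\alpha_t\nabla F(y_t)$ satisfies $\mathbb E_t\xi_t=0$. Allowing the sparse correction increases the cost of this noise only logarithmically.

**Proposition 4 (Noise Absorption).** *There is a random variable $\eta_t\ge0$ with $\mathbb E_t\eta_t\le C\Lambda^3dq_t/\beta$ such that, for all $u\in\mathbb R^d$ and $a\in\mathbb R^N$,*

$$|\langle\xi_t,u\rangle|\le\frac\beta4|G_tu-U_ta|^2+\frac\beta{2\Lambda d}\|a\|_\kappa^2+\eta_t.$$

### 4.3 Overall Procedure

Put $A_t=\sum_{s\le t}\alpha_s$ and $x_0=0$. For $t=1,\dots,T$:

1. Let $(z_t,a_t)$ minimize $\psi_t(x,a)+\sum_{s<t}\langle\widehat g_s,x\rangle$ over $X\times\mathbb R^N$.
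2. Set $y_t=(A_{t-1}x_{t-1}+\alpha_tz_t)/A_t$ and measure $\widehat g_t$ by (6).
3. Let $(z_t',a_t')$ minimize $\psi_t(x,a)+\sum_{s\le t}\langle\widehat g_s,x\rangle$ over $X\times\mathbb R^N$.
4. Set $x_t=(A_{t-1}x_{t-1}+\alpha_tz'_t)/A_t$.
5. Sketch all windows ending at $t$.

The epoch outputs $x_T$. Each sample independently picks a step $t$ with probability $\alpha_t/A_T$ and takes $p_i^1=y_t+\mu w$ as its next anchor.

**Proposition 5 (Halving).** *An epoch uses at most $d+C\Lambda^3T$ probes. If (3) holds, then with probability at least $1-C/\Lambda^2$,*

$$F(x_T)-F(x^*)+\sum_iD_i(p_i^1)\le\Delta/2.$$

Appendix A proves Propositions 1–5.

## 5 Complexity Results

### 5.1 Proof of Theorem 1

The initial anchors $p_i^0=\mu w$ satisfy (3) with $\Delta=4B$. Run epochs, halving $\Delta$ each time, and stop after the first epoch with $\Delta\le B\epsilon$. There are at most $\Lambda$ epochs. By Proposition 5, all succeed with probability at least $1-C/\Lambda\ge0.9$. By (1), the final error is then at most $\epsilon/2+3\mu<\epsilon$.

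The number of probes is fixed and at most $C(\Lambda d+\Lambda^4T)$. Every base point has the form $y+\mu w$ with $y\in X$. For a fixed seed, all operations are continuous in the responses, including the minimizations, whose objectives are strongly convex. Proposition 1 completes the proof. ∎

### 5.2 Proof of Theorem 2

**Upper Bounds.** Protasov's method applied to $\mathcal L$ gives $\widetilde O(d^2)$ passes.

For the first term, run projected stochastic gradient descent on $F/B$ with the estimator $\frac1B\sum_i\langle\nabla f_i(x+\mu w_i),n_i\rangle n_i$. It is unbiased and has second moment at most $1+(d+2)/B\le4d/B$. The standard bound for the averaged iterate, Markov's inequality, (1) and Proposition 1 give $O(d/(B\epsilon^2))$ passes.

The middle term is smaller than the first only when $\epsilon<d^{-1/2}$. Since $B\le d$, every term in Theorem 1 is then $O(d^{3/2}/(B\epsilon))$.

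**Lower Bound.** We use the theorem of Zhang et al. (2026) in the following form.

> There are absolute constants $c,C,d_0,\epsilon_0>0$ such that the following holds for $d\ge d_0$ and $0<\delta\le\epsilon_0$. A randomized algorithm that minimizes every convex 1-Lipschitz function on $\mathbb B$ to error $\delta$, with probability at least $2/3$, needs at least $c\,d\min\{d,\delta^{-2}\}/\log^Cd$ exact values.

Enlarge $d_0$ so that $d_0^{-1/2}\le\epsilon_0$. Given such a function $f$, form a batch of $b$ copies of $f$ and $B-b$ zero losses. A pass costs $b$ values of $f$, and error $\epsilon$ for the batch is error $B\epsilon/b$ for $f$.

If $\epsilon\ge d^{-1/2}$, taking $b=B$ gives $T^\star\ge cd/(B\epsilon^2\log^Cd)$. Otherwise take $b=\lceil B\epsilon\sqrt d\rceil\le B$. The error for $f$ is at most $d^{-1/2}$, so

$$T^\star\ge\frac{c\,d^2}{\lceil B\epsilon\sqrt d\rceil\log^Cd}\ge\frac{c}{2\log^Cd}\min\Big\{\frac{d^{3/2}}{B\epsilon},d^2\Big\}.\qquad∎$$

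If all samples must use the same point, a pass on $B$ copies of $f$ reveals only one value of $f$. Together with the case $B=1$, this proves the shared-perturbation column of Table 1.

## 6 Conclusion

For convex Lipschitz losses and batches no larger than the dimension, we have determined the value of sample-wise exploration at every sufficiently small error, up to logarithms. In the intermediate regime, the optimal method uses disagreement between sample gradients as information about the minimizer.

The result concerns oracle complexity on a fixed batch with exact values, and its logarithmic factors are large. It does not cover nonconvex networks or SCOPE's batch-coupled alignment loss. For $B>d$, Theorem 1 remains valid, but we have not determined the optimal rate.

## A Theoretical Analysis and Proofs

**Standard Tools.** Besides Gaussian and chi-square tail bounds, we use three facts.

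- **(F1)** Let $\Omega\in\mathbb R^{d\times m}$ be standard Gaussian, and let $\mathcal S$ be a set of unit vectors of Gaussian width $\omega$. With probability at least $1-e^{-\Lambda}$, $\inf_{u\in\mathcal S}|\Omega^\top u|\ge\sqrt{m-1}-\omega-\sqrt{2\Lambda}$ (Gordon, 1988, with Gaussian concentration).
- **(F2)** Suppose independent positive semidefinite $d\times d$ matrices have norms at most $\delta$ and expected sum $I$. Their sum dominates $I/2$ with probability at least $1-de^{-1/(8\delta)}$ (Tropp, 2012).
- **(F3)** The function $\frac12\|\cdot\|_\kappa^2$ is $(\kappa-1)$-strongly convex in $\|\cdot\|_\kappa$. For the dual norm, $\frac12\|\cdot\|_\Lambda^2$ is $(\Lambda-1)$-smooth (Ball et al., 1994).

Smoothness in (F3) implies, for independent random vectors $Z_i$,

$$\mathbb E\Big\|\sum_i(Z_i-\mathbb EZ_i)\Big\|_\Lambda^2\le4\Lambda\sum_i\mathbb E\|Z_i\|_\Lambda^2. \tag{7}$$

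### A.1 Proof of Proposition 1

One pass at the origin lets us normalize $f_i(0)=0$. For $0<h<\mu$, replace each probe by evaluations at $p_i$ and $p_i+hv_i/(1+|v_i|)$, and use the rescaled difference quotient. We show that one value of $h$ works for all instances.

Otherwise, there are $h_n\to0$ and instances $f^{(n)}$ on which the error exceeds $\epsilon$ with probability above $1/3$. By Arzelà–Ascoli, we may assume that they converge uniformly to an admissible instance $f$. In the exact-probe run on $f$, all base points are almost surely points of differentiability. Fix a seed for which this holds.

Suppose the base points and directions of some probe converge to those of the exact run. By the mean value theorem for convex functions, each difference quotient is the inner product of its direction with a subgradient of $f_i^{(n)}$ on the queried segment. These subgradients are bounded. Every limit point is a subgradient of $f_i$ at the limiting base point, and hence equals its gradient. The responses therefore converge.

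By induction and continuity, the outputs converge almost surely, and so do their errors. The limit superior of the failure probabilities is thus at most $0.1$, a contradiction. ∎

### A.2 Proof of Proposition 2

Put $E=\widehat R-R$, $a_i=\sqrt k\,\nu_i\rho_i(x^*)$ and $e=\sqrt k\,Q^\top Ex^*$. Then $\Gamma(x^*)=Ua+e$. For a long window, $E=0$ and $\nu_i=1=\sqrt{k/\lambda}$, so (5) proves (a).

For a short window, first condition on the residuals and set $M=\sqrt k\,RH_t^{-1/2}$. Its rows satisfy $|M_i|^2\le4k/\lambda$, so $\|M\|_F^2\le4k$. Also,

$$Y=M\Omega/\sqrt m,\qquad QQ^\top=I-(I+YY^\top)^{-1},\qquad\mathbb E|Q_i|^2\le\mathbb E|Y_i|^2=|M_i|^2.$$

**Value at the Optimum.** These bounds give $\mathbb E\nu_i\le3\sqrt{k/\lambda}$. Averaging over the residuals and using (5) proves the bound on $a$.

The coordinates of $Ex^*$ are independent and centered, and they are independent of $Q$. Their variances are $(|r_i|^2|x^*|^2+\langle r_i,x^*\rangle^2)/m\le8/m$. Hence $\mathbb E|e|^2\le(8k/m)\|M\|_F^2$. Since $k=|W|$, averaging over the residuals gives

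$$\mathbb E|e|^2\le\Lambda^{-1}\operatorname{tr}(H_t^{-1}V_W)\le\Lambda^{-1}\sum_{s\in W}q_s.$$

**Range Approximation.** Again condition on the residuals. The set $\mathcal S=\{M^\top v:|v|\le1,\ |M^\top v|=1\}$, if nonempty, has Gaussian width at most $\|M\|_F\le2\sqrt k$. By (F1) and $m\ge100k\Lambda$, with probability at least $1-e^{-\Lambda}$ we have $|\Omega^\top u|\ge\sqrt m/2$ on $\mathcal S$.

On this event, every $v$ satisfies $|M^\top v|\le|v|$ or $|M^\top v|\le2|Y^\top v|$. Thus $MM^\top\preceq4(I+YY^\top)$, or equivalently $M^\top(I+YY^\top)^{-1}M\preceq4I$. Since $\|Q\|\le1$,

$$kR^\top R\preceq kR^\top QQ^\top R+4H_t\preceq2G^\top G+2k\|E\|^2I+4H_t. \tag{8}$$

**Measurement Error.** Split each $v_{ij}$ into its components along and orthogonal to $r_i$. Complete the orthogonal Gaussian sum with an independent component along $r_i$. This represents row $i$ of $E$ as

$$|r_i|\sqrt{\chi_i/m}\,Z_i+\big(\chi_i-1-\gamma_i\sqrt{\chi_i/m}\big)r_i.$$

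Here $m\chi_i$ is chi-square with $m$ degrees of freedom, $\gamma_i$ is standard normal, and the $Z_i$ are the rows of a standard Gaussian matrix $Z$. With probability at least $1-CBe^{-\Lambda}$, for all $i$,

$$|\chi_i-1|\le C\sqrt{\Lambda/m},\qquad|\gamma_i|\le\sqrt{2\Lambda},\qquad\|Z\|\le\sqrt B+\sqrt d+\sqrt{2\Lambda}.$$

Bounding the second part of $E$ by its Frobenius norm gives $\|E\|^2\le C\Lambda(B+d)/m\le C\lambda/k$. Substituting in (8) and using $\lambda I\preceq H_t$ proves (b). ∎

### A.3 Proof of Proposition 3

**Each Window Is Captured.** Fix a window $W$ ending at $t$, and condition on the history before it is sketched. Let $\widehat V=\frac{|W|}{J_W}\sum R^\top R$, summed over its sketches. This matrix has mean $V_W$ and is a sum of independent rank-one matrices of norm at most $4\lambda/J$.

Add $J$ deterministic summands $\lambda I/J$ and conjugate by $(V_W+\lambda I)^{-1/2}$. By (F2), $V_W\preceq2\widehat V+\lambda I$ with probability at least $1-de^{-\Lambda}$.

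For a long window, $\widehat V\preceq\sum\lambda R^\top R\preceq H_{t+1}$. For a short window, $\widehat V$ is the average of the matrices $kR^\top R$, so Proposition 2(b) gives $\widehat V\preceq CH_{t+1}$. A union bound and (4) show that, with probability at least $1-C/T$, every window satisfies $V_W\preceq CH_{t+1}$.

**Accumulation over Steps.** Let $S_t=\lambda I+\sum_{s\le t}V_s$. On the preceding event, decomposing a prefix into windows gives $S_{t-1}\preceq C\Lambda H_t$. Moreover, $\operatorname{tr}V_t\le4B\le4\lambda$, so $S_t\preceq5S_{t-1}$. Therefore

$$\sum_tq_t\le C\Lambda\sum_t\operatorname{tr}(S_t^{-1}V_t)\le C\Lambda\log\frac{\det S_T}{\det S_0}\le C\Lambda d\log(1+4T)\le C\Lambda^2d.$$

The second inequality uses concavity of $\log\det$. Outside the event we still have $\sum_tq_t\le4T$, which contributes at most $C$ to the expectation. ∎

### A.4 Proof of Proposition 4

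Drop the index $t$ and put $\zeta=GH^{-1}\xi$. Since $G^\top\zeta=\xi$,

$$\langle\xi,u\rangle=\langle\zeta,Gu-Ua\rangle+\langle U^\top\zeta,a\rangle.$$

Hölder's and Young's inequalities give the claimed inequality with

$$\eta=\beta^{-1}\big(|\zeta|^2+\Lambda d\,\|U^\top\zeta\|_\Lambda^2\big).$$

Let $b_i=H^{-1/2}\nabla\rho_{i,t}$, so that $\sum_i\mathbb E_t|b_i|^2=q$. The vector $H^{-1/2}\xi$ is the centered sum of the independent vectors $\langle b_i,n_i\rangle n_i$. Hence

$$\mathbb E_t|\zeta|^2=\mathbb E_t|H^{-1/2}\xi|^2\le(d+2)q.$$

The matrix $GH^{-1/2}$ is an isometry, so $K=U^\top GH^{-1/2}$ has rows of norm at most one. Gaussian moments and $N\le e^\Lambda$ give

$$\mathbb E_t\|Kn_i\|_\Lambda^4\le(N\Lambda^{\Lambda/2})^{4/\Lambda}\le C\Lambda^2.$$

By Cauchy–Schwarz conditionally on $b_i$, we have $\mathbb E_t\|\langle b_i,n_i\rangle Kn_i\|_\Lambda^2\le C\Lambda\,\mathbb E_t|b_i|^2$. Since $U^\top\zeta=KH^{-1/2}\xi$, inequality (7) yields $\mathbb E_t\|U^\top\zeta\|_\Lambda^2\le C\Lambda^2q$. ∎

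### A.5 Proof of Proposition 5

**Number of Probes.** A short window uses $J(2m+1)\le C\Lambda^2|W|$ probes. A long window uses $J_W(d+1)\le C\Lambda|W|$. The window lengths sum to at most $\Lambda T$. The anchors and gradient estimates use another $d+T$ probes.

**One Step.** Define

$$\widehat\ell_t(x)=\alpha_tF(y_t)+\langle\widehat g_t,x-y_t\rangle,\qquad\Phi_t=\min_{X\times\mathbb R^N}\Big(\psi_t+\sum_{s\le t}\widehat\ell_s\Big),\qquad\Phi_0=0.$$

Write $u=z_t'-z_t$ and $a=a'_t-a_t$. The function $\psi_t+\sum_{s<t}\widehat\ell_s$ is minimized at $(z_t,a_t)$. Its minimum is at least $\Phi_{t-1}$, because $\psi_t$ is nonnegative and nondecreasing in $t$. First-order optimality and (F3) give

$$\Phi_t\ge\Phi_{t-1}+\widehat\ell_t(z_t')+\frac\beta2|G_tu-U_ta|^2+\frac\beta{2\Lambda d}\|a\|_\kappa^2.$$

We have $x_t-y_t=\alpha_tu/A_t$ and $\alpha_t^2/A_t\le2/T$. Smoothness and convexity of $F$ therefore give

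$$A_tF(x_t)\le A_{t-1}F(x_{t-1})+\widehat\ell_t(z'_t)-\langle\xi_t,z'_t-y_t\rangle+\frac LT|u|^2.$$

The first block of $G_tu-U_ta$ is $\sqrt\lambda\,u$. By (4), the last term above is at most $\frac\beta4|G_tu-U_ta|^2$. Subtracting the two inequalities and applying Proposition 4 yields

$$A_tF(x_t)-\Phi_t\le A_{t-1}F(x_{t-1})-\Phi_{t-1}+\eta_t-\langle\xi_t,z_t-y_t\rangle. \tag{9}$$

**Comparison with the Optimum.** Let $a_t^*\in\mathbb R^N$ collect the coefficients from Proposition 2(a) for all sketches drawn before step $t$, with zeros elsewhere. Let $\mathcal E$ be the sum of $|e|^2$ over all sketches of the epoch. Propositions 2(a) and 3 give

$$\mathbb E\mathcal E\le J\,\mathbb E\sum_tq_t\le C\Lambda^3d.$$

Sum (9), and bound $\Phi_t$ by the value at $(x^*,a_t^*)$. Since $\widehat\ell_s(x^*)=\alpha_s(F(x^*)-D(y_s))+\langle\xi_s,x^*-y_s\rangle$, the nonnegative quantity

$$\mathcal R_t=A_t\big(F(x_t)-F(x^*)\big)+\sum_{s\le t}\alpha_sD(y_s)$$

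satisfies

$$\mathcal R_t\le\frac\beta2\Big(\lambda+\mathcal E+\frac{\|a_t^*\|_1^2}d\Big)+\sum_{s\le t}\eta_s+\sum_{s\le t}\langle\xi_s,x^*-z_s\rangle. \tag{10}$$

**Control of the Sparse Correction.** The norm $\|a_t^*\|_1$ is nondecreasing in $t$ and starts at zero. Let $\tau$ be the last $t\le T$ with $\|a_t^*\|_1\le\sqrt{\lambda d}$. The event $\{\tau\ge t\}$ is determined before any randomness of step $t$ is drawn.

The last sum in (10), stopped at $\tau$, therefore has mean zero. Its terms are integrable, since $H_t\succeq\lambda I$ and $\|H_t\|$ has finite moments. Propositions 3 and 4 now give

$$\mathbb E\mathcal R_\tau\le\beta\lambda+C\beta\Lambda^3d+\frac{C\Lambda^5d^2}\beta\le C\Lambda^5d\sqrt\lambda=\frac{CT\Delta}{\Lambda^2}. \tag{11}$$

For the same reason, we may sum Proposition 2(a) over the windows ending at or before $\tau$. We have $kJ_W\le2J|W|$, and each step lies in at most $\Lambda$ windows. Thus

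$$\mathbb E\|a_{\tau+1}^*\|_1\le\frac{6J\Lambda}{\sqrt\lambda}\big(\mathbb E\mathcal R_\tau+2T\Delta\big)\le\frac{C\Lambda^2T\Delta}{\sqrt\lambda}=C\Lambda^9d.$$

If $\tau<T$, this norm exceeds $\sqrt{\lambda d}\ge\Lambda^{11}d$. By Markov's inequality, $\Pr(\tau<T)\le C/\Lambda^2$.

**The New Anchors.** Conditionally on the run, (2) gives

$$\mathbb E\sum_iD_i(p_i^1)\le A_T^{-1}\sum_t\alpha_tD(y_t)+B\mu.$$

Using (11), $A_T\ge T/2$ and $B\mu\le2\Delta/\Lambda^2$, we obtain

$$\mathbb E\Big[\mathbf 1_{\{\tau=T\}}\Big(F(x_T)-F(x^*)+\sum_iD_i(p_i^1)\Big)\Big]\le\frac{\mathbb E\mathcal R_\tau}{A_T}+B\mu\le\frac{C\Delta}{\Lambda^2}.$$

Markov's inequality and the bound on $\Pr(\tau<T)$ complete the proof. ∎
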